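# A Fourth-Root Law for Multi-Agent Coordination in a Common Stochastic Wind

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to absolute constant factors and a fixed additive length, how accurately $N$ unicycles can hold their goal locations in a common Brownian wind if the probability of a collision during $[0,T]$ must not exceed $\delta$. Each agent has a noisy position sensor and a noisy link of bounded power. The optimal error is of order $d\sqrt{K}$, where $d$ is the required separation and $K$ is the largest number of goals in a disk of an explicit critical radius. For fixed link power, this radius grows like $(\log(T/\delta))^{1/4}$, whereas Gaussian safety margins grow like $(\log(T/\delta))^{1/2}$. The lower bound covers all nonlinear, randomized and interactive protocols. The matching protocol uses known initial poses, exact actuation and a common clock. We assume that the goals are at least $10d$ apart, that $T/\delta$ is large and, in natural units, at least $N$, and that the wind has time to diffuse across the critical radius.

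## I. Introduction

Vehicles that share an airspace also share its wind. A spatially uniform wind does not change their distances, so it cannot by itself cause a collision. It does carry them away from their goals. To return, each vehicle must act on its own noisy estimate of the drift, and these corrections can cause collisions.

Garg, Han and Panagou [1] study this setting for unicycles. They combine a semi-cooperative velocity rule with an Extended Kalman Filter and enlarge the separation by an estimation margin. They state that, with probability $0.997$, the agents stay safe for all time and end within a radius of their goals that does not grow with $N$. Their agents receive the speeds of their neighbors without noise. We ask which guarantees are possible, for any protocol, when all exchanged information is noisy.

One line of later work controls the risk through margins. Reciprocal avoidance is guaranteed in [2] when the uncertainty sets contain the true positions. The Voronoi cells of [3] use Gaussian buffers of order $\sqrt{\log(1/\delta)}$ for a risk $\delta$ per step. The barrier methods of [4], [5] shrink the safe set by a bound on the filtering error. The probabilistic tubes of [6] cover whole trajectories and are tight in their setting. For a stable system with Gaussian errors, such margins have order $\sqrt{\log(T/\delta)}$ over a horizon $T$. These results certify given designs and do not bound what all decentralized protocols can achieve.

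Another line of work concerns agreement under noise. It includes the limits on extracting common decisions from correlated observations [7], [8], the coordinated attack problem [9], and the reliability needed for control over a noisy link [10]. Collision avoidance does not reduce to agreement, because agents in the plane can disagree by a large amount and still miss each other.

In contrast to these works, we give matching bounds on the trade-off between accuracy and finite-horizon risk, for every arrangement of goals at least $10d$ apart. Let $\sigma$ and $\nu$ be the intensities of the wind and the sensor noise, and let $\gamma$ be the link power relative to its noise. The trade-off is governed by

$$I(\rho)=\frac{\rho^4}{\sigma^2\nu^2}+\frac{\gamma\rho^2}{\sigma^2},\qquad K(\rho)=\max_{x\in\mathbb R^2}\#\{\text{goals within distance }\rho\text{ of }x\}.\tag{1}$$

The contributions are:

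1. A protocol with error $O(d\sqrt{K(\rho)})$ plus a fixed length, and with collision exponent at least $I(\rho)/18$ (Theorem 1). It needs known initial poses, exact actuation and a common clock.
2. A proof that every protocol with error at most $d\sqrt{K(\rho)}/24-d$ has collision exponent at most $96I(\rho)$, apart from a logarithmic term (Theorem 2).
3. The resulting order of the optimal error, under the conditions in the abstract (Theorem 3).

Several ingredients have precedents. Clipping one estimate to a band around another is the limited translation idea of Efron and Morris [11]. Synchronized motion on a grid is used in [12], and the reuse of colors at a distance comes from frequency assignment [13]. Lemma 4 plays the role that reverse hypercontractivity plays in [8].

Section II gives the model. Section III constructs the protocol, and Section IV proves its optimality. Section V evaluates the bounds in two scenarios, and Section VI concludes.

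## II. Modeling and Problem Statement

Agent $i\in\{1,\dots,N\}$ has position $r_i\in\mathbb R^2$, heading $\theta_i$ and goal $g_i$. Its motion is

$$dr_i=\Big(u_i\begin{bmatrix}\cos\theta_i\\ \sin\theta_i\end{bmatrix}+\bar w(t)\Big)dt+\sigma\,dW,\qquad \dot\theta_i=\omega_i,\tag{2}$$

with $0\le u_i\le U$ and $|\omega_i|\le\Omega$. As in [1], the wind is the same for all agents, its mean $\bar w(\cdot)$ is known, and the heading has no process noise. Here $W$ is a standard planar Brownian motion, $\sigma>0$, and $\|\bar w(t)\|\le w_m<U$.

A *collision* occurs when $\|r_i-r_j\|<d$ for some $i\ne j$. Throughout, the goals are at least $10d$ apart. A comparison of areas then gives

$$K(\rho)\le\big(1+\rho/(5d)\big)^2.\tag{3}$$

Let $z_i=r_i-\sigma W$. Agent $i$ can compute $z_i$ from its initial pose and its own inputs. It measures its position in white noise of intensity $\nu>0$. After subtracting $z_i$, its information consists of

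$$dY_i=\sigma W\,dt+\nu\,dV_i,\qquad dR_i=b_i\,dt+dB_i,\qquad \|b_i\|^2\le\gamma .\tag{4}$$

The processes $W,V_i,B_i$ are independent standard Brownian motions. The signal $R_i$ is the output of a link of any finite dimension at least two, and $\gamma=0$ means that there is no link.

A *protocol* specifies the initial poses, the inputs and the link signals, all of which may depend on a shared random seed. The inputs $u_i,\omega_i$ are causal measurable functions of time, the seed and $(Y_i,R_i)$. The signal $b_i$ may be any causal measurable function of the entire system, including the true wind. It can therefore represent relayed messages, or saturated measurements of the relative positions, headings and speeds of neighbors. Our construction uses at most a broadcast by one agent.

To define the closed loop for every such protocol, put $O_i=(Y_i/\nu,R_i)$ and $m_i=(\sigma W/\nu,b_i)$. Given the seed and $W$, the law of $(O_1,\dots,O_N)$ has density

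$$\prod_i\exp\Big(\int m_i\cdot dO_i-\frac12\int\|m_i\|^2dt\Big)\tag{5}$$

with respect to Wiener measure. We use Girsanov's theorem in the following form [14, Sec. 3.5]: for bounded adapted drifts, such an exponential is a martingale of mean one, and under the resulting measure the processes $O_i-\int m_i\,dt$ are independent standard Brownian motions.

The *risk* of a protocol is the probability of a collision during $[0,T]$. The protocol has *accuracy* $\varepsilon$ if

$$\Pr\big(\|r_i(t)-g_i\|\le\varepsilon\big)\ge0.997\qquad\text{for all } i\text{ and all } t\in[T/2,T].\tag{6}$$

We impose (6) at each time separately. A pathwise limit cannot be required, since the drift in (2) is bounded while the unit-time increments of $W$ are almost surely unbounded.

The problem is to find $\varepsilon^*(T,\delta)$, the infimum of the accuracies of protocols with risk at most $\delta$. We use the time and length

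$$h=\frac{d+\pi U/\Omega}{U-w_m},\qquad e_0=Uh+\frac{24\sigma^2h}{d}+\sqrt{\sigma\nu}.\tag{7}$$

Neither depends on $N,T,\delta,\gamma$ or the goals, and $e_0\ge d$. The letters $c,C$ denote positive absolute constants. Medians and rounding act on each coordinate separately.

## III. Robust Coordination: Design and Analysis

An agent is at its goal when $z_i=g_i+\xi$, where $\xi=-\sigma W$. The design has two layers. A motion layer keeps agents with nearby goals apart, whatever their estimates of $\xi$ are. An observer keeps the estimates close enough to each other that agents with distant goals do not meet.

### A. Control design under the known mean wind

Divide time into ticks of length $h$. Suppose that during a tick agent $i$ wants to change $z_i$ by a vector $s_i$ with $\|s_i\|\le d$. For time $\pi/\Omega$ it sets $u_i=0$ and turns towards $s_i-\int_{\rm tick}\bar w$. It then covers this vector at constant speed during the rest of the tick. This is feasible because $U(h-\pi/\Omega)=d+w_mh$.

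If the tick starts at $t_0$, then

$$z_i(t)=z_i(t_0)+\chi(t)s_i+\Big(\int_{t_0}^t\bar w-\chi(t)\int_{\rm tick}\bar w\Big),\tag{8}$$

where $\chi$ rises from $0$ to $1$ and is the same for all agents. The last term is also common to all agents, and its norm is at most $2Uh$. Distances can therefore be computed from the *nominal positions* $z_i(t_0)+\chi(t)s_i$.

Fix an integer $n\ge1$ and set

$$\ell=2dn,\qquad \Delta=8(n+1)h,\qquad v=d/(8h),$$

so that $v\Delta\le\ell$. Call the points of $2d\,\mathbb Z^2$ *sites*. Give each agent a color $\kappa_i\in\{0,\dots,n-1\}^2$. It will use only the sites of $2d\kappa_i+\ell\mathbb Z^2$.

Let $q_i(t)$ be a reference that agent $i$ knows causally and that is $v$-Lipschitz in $\|\cdot\|_\infty$. Let $\beta_i(k)$ be the site of its color nearest to $q_i(k\Delta)$, with ties rounded upward. The agent starts at $\beta_i(-1):=\beta_i(0)$. Each coordinate of $\beta_i(k)-\beta_i(k-1)$ lies in $\{-\ell,0,\ell\}$.

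During the cycle $[k\Delta,(k+1)\Delta]$ the agent moves from $\beta_i(k-1)$ to $\beta_i(k)$. The cycle has four phases of $2n+2$ ticks, for east, west, north and south. An agent that needs the current direction takes one step of length $d$ to the left, $2n$ such steps forward, and one step to the right. The other agents choose $s_i=0$.

**Lemma 1.** For all $t$,
$$\|z_i(t)-q_i(t)\|_\infty\le3\ell+2Uh.$$
Agents of different colors never collide. Two agents of the same color do not collide during $[0,T]$ if $\|q_i-q_j\|_\infty\ge3\ell$ on $[0,T]$.

*Proof.* In cycle $k$, the nominal position is within $\ell+d$ of $\beta_i(k)$ in $\|\cdot\|_\infty$. This site is within $\ell/2$ of $q_i(k\Delta)$, which is within $\ell$ of $q_i(t)$. Since $d\le\ell/2$, the first claim follows from (8).

In both remaining cases, no site is used by both agents in the same cycle. For different colors this holds by definition. For equal colors, the starting sites differ by at least $3\ell$ in some coordinate, and each agent changes that coordinate of its site by at most $\ell$.

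Now consider one phase. If both agents move or both wait, their difference is a constant nonzero vector of $2d\,\mathbb Z^2$. Suppose that only one moves. During its sideways steps it is within $d$ of its departure or arrival site, and both are at least $2d$ from the waiting agent. During its forward steps it is on a line at distance at least $d$ from every site. ∎

### B. Observer design for the stochastic wind

For a length $\lambda\ge e_0$, put $\tau=\lambda^2/\sigma^2$. The *observer of scale $\lambda$* of agent $i$ starts from $x(0)=y(0)=0$ and computes

$$\begin{aligned}y(k)&=-\big(Y_i(k\tau)-Y_i((k-1)\tau)\big)/\tau,\\ x(k)&=\operatorname{med}\big\{x(k-1)-\lambda,\ \lambda\lfloor y(k)/\lambda\rfloor,\ x(k-1)+\lambda\big\}.\end{aligned}\tag{9}$$

Its output $a(t)$ vanishes on $[0,2\tau]$ and interpolates linearly between the values $a((k+2)\tau)=x(k)$. The increments of $x$ lie in $\{-\lambda,0,\lambda\}^2$. Hence $a$ is Lipschitz in $\|\cdot\|_\infty$ with constant $\sigma^2/\lambda\le v/3$. The delay leaves one period in which to transmit each increment.

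**Lemma 2.** For each $t\ge0$, $\Pr(\|a(t)-\xi(t)\|_\infty>14\lambda)\le0.001$.

*Proof.* Work in one coordinate and write $\bar y=\lambda\lfloor y/\lambda\rfloor$. Induction on (9) gives

$$\min_{0\le j\le k}\big(\bar y(k-j)+j\lambda\big)\le x(k)\le\max_{0\le j\le k}\big(\bar y(k-j)-j\lambda\big).$$

Thus $|x(k)-\xi(t)|>14\lambda$ implies $|y(k-j)-\xi(t)|>(j+13)\lambda$ for some $j$.

Let $k\tau\le t\le(k+3)\tau$. For $j<k$, the sample $y(k-j)$ is the average of $\xi$ over one period, plus independent noise of variance $\nu^2/\tau\le\lambda^2$. Hence $y(k-j)-\xi(t)$ is a centered Gaussian variable of variance at most $(j+5)\lambda^2$. The same bound holds for $j=k$.

The output $a(t)$ is a convex combination of at most two such values $x(k)$. Summing over these and over both coordinates, the probability in question is at most

$$8\sum_{j\ge0}\exp\Big(-\frac{(j+13)^2}{2(j+5)}\Big)\le8\sum_{j\ge0}e^{-8-(j+5)/2}<0.001.\qquad∎$$

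An observer of small scale is accurate. Observers of large scale agree with each other very reliably. The next lemma obtains both properties at once. For $\rho\ge e_0$, define

$$\eta(\rho)=4N\,\frac{\sigma^2T}{\rho^2}\,e^{-I(\rho)/18}.\tag{10}$$

**Lemma 3.** The agents can causally compute $(v/3)$-Lipschitz signals $p_i$, with $p_i(0)=0$, such that:

(a) with probability at least $1-\eta(\rho)$, $\|p_i(t)-p_j(t)\|_\infty\le58\rho$ for all $i,j$ and all $t\le T$;

(b) for each $i$ and $t\le T$, $\Pr(\|p_i(t)-\xi(t)\|_\infty>14e_0)\le0.002+\eta(\rho)$.

*Proof.* Put $\tau=\rho^2/\sigma^2$. We first give each agent a slow signal $a_i$, in one of two ways. On $[0,T]$, each way uses at most $T/\tau$ samples or messages per agent.

*Without the link.* Let $a_i$ be the output of the agent's own observer of scale $\rho$. The sensor noise in one coordinate of one sample exceeds $\rho$ in magnitude with probability at most

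$$2\exp\Big(-\frac{\rho^2\tau}{2\nu^2}\Big)=2\exp\Big(-\frac{\rho^4}{2\sigma^2\nu^2}\Big).$$

Suppose that this never happens. The wind contributes equally to the samples of all agents, so their samples differ by at most $2\rho$, and so do their rounded samples. The median is nonexpansive in the maximum norm of its arguments. Induction on (9) gives $\|a_i-a_j\|_\infty\le2\rho$ on $[0,T]$.

*With the link.* Agent 1 runs the observer of scale $\rho$. During $[k\tau,(k+1)\tau]$ it broadcasts $\sqrt{\gamma/2}\,(x(k)-x(k-1))/\rho$. Every other agent averages its link output over this period, takes the nearest of the three levels in each coordinate, and builds $a_i$ from the decoded increments.

The averaged noise has variance $1/\tau$, and an error requires it to reach $\sqrt{\gamma/8}$ in magnitude. One coordinate is therefore decoded wrongly with probability at most $2\exp(-\gamma\rho^2/(16\sigma^2))$. If no error occurs, all the $a_i$ equal $a_1$.

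Use the method with the larger exponent. Since $\max\{A/2,B/16\}\ge(A+B)/18$ for $A,B\ge0$, it fails with probability at most $\eta(\rho)$.

Let $f_i$ be the output of agent $i$'s observer of scale $e_0$, and set

$$p_i=\operatorname{med}\{a_i-28\rho,\ f_i,\ a_i+28\rho\}.\tag{11}$$

The signals $a_i$ and $f_i$ are $(v/3)$-Lipschitz even after a failure, and hence so is $p_i$. Claim (a) follows from $\|p_i-a_i\|_\infty\le28\rho$.

By Lemma 2, outside an event of probability $0.002+\eta(\rho)$ we have both $\|a_i(t)-\xi(t)\|_\infty\le14\rho$ and $\|f_i(t)-\xi(t)\|_\infty\le14e_0$. Then $p_i(t)=f_i(t)$, which proves (b). ∎

### C. Analysis of safety and accuracy

**Theorem 1.** Let $\rho\ge e_0$ and $\eta(\rho)\le0.001$. Then there is a protocol with risk at most $\eta(\rho)$ and accuracy $C\big(d\sqrt{K(\rho)}+e_0\big)$.

*Proof.* Use the motion layer with $q_i=g_i+p_i$, and put $M=3\ell+58\rho=6dn+58\rho$. Suppose that agents of equal color satisfy $\|g_i-g_j\|_\infty\ge M$. Then Lemmas 1 and 3(a) bound the risk by $\eta(\rho)$.

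To obtain such a coloring, color the goals greedily in order of their first coordinate. This succeeds if every rectangle of width $M$ and height $2M$ contains at most $n^2$ goals. Let $C_0$ be a number of unit disks that suffices to cover a rectangle with sides $61\cdot58$ and $122\cdot58$. Choose

$$n=\max\big\{100,\ \lceil\sqrt{C_0K(\rho)}\,\rceil\big\}.$$

If $58\rho\ge dn/10$, then $M\le61\cdot58\rho$, and the rectangle contains at most $C_0K(\rho)\le n^2$ goals. Otherwise $M\le6.1\,dn$. The open disks of radius $5d$ around the goals are disjoint, so the rectangle contains at most

$$\frac{(M+10d)(2M+10d)}{25\pi d^2}\le\frac{6.2\cdot12.3}{25\pi}\,n^2<n^2$$

goals. The coloring therefore exists.

Finally, $r_i-g_i=(z_i-q_i)+(p_i-\xi)$. By Lemmas 1 and 3(b), at each time the norm of this vector is at most $\sqrt2\,(6dn+2Uh+14e_0)$ with probability at least $0.997$. Since $n\le C\sqrt{K(\rho)}$, the claim follows. ∎

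The agents need not start near their goals. Suppose that a preplanned collision-free sequence of steps brings them to the sites $\beta_i(0)$ by a cycle boundary $t_0\in(0,T/4]$. By (8), this transfer carries no risk. From then on, replace $p_i$ by $\psi p_i$, where $\psi$ rises linearly from $0$ to $1$ on $[t_0,2t_0]$ and then stays at $1$. On that interval $\|p_i\|_\infty\le2vt_0/3$, so $\psi p_i$ is $v$-Lipschitz. The bound in Lemma 3(a) is preserved, and Theorem 1 holds unchanged.

## IV. Limits of Coordination: Lower Bound and Optimality

In time $\rho^2/\sigma^2$ the wind moves by about $\rho$. If the agents are accurate, the possible values of each $z_i$ must then spread over a region of that size. When too many goals lie in one disk of radius $\rho$, two agents share a possible location. We show that noise brings both of them there at the same time, whatever they communicate.

### A. Decoupling of the observations

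Fix a protocol and a window $[t_0,t_1]\subset[0,T]$ of length $\tau=\rho^2/\sigma^2$. Condition on the seed and on the whole history up to $t_0$, and write $\Pr_0$ for the conditional law. For $0\le s\le\tau$, put

$$w(s)=\sigma\big(W(t_0+s)-W(t_0)\big),\qquad \tilde O_i(s)=O_i(t_0+s)-O_i(t_0)-\big(s\sigma W(t_0)/\nu,\,0\big).$$

With the history fixed, $z_i(t_1)$ is a function of $\tilde O_i$ alone, and this function does not depend on $w$.

Let $\Pr^w$ be the law obtained by also conditioning on the path $w$. By (5), under $\Pr^w$ the processes $\tilde O_i$ have joint density $\prod_iL_i$ with respect to Wiener measure $\mathsf Q$. Here $L_i$ is the exponential in (5) for the process $\tilde O_i$ and the drift $\tilde m_i=(w/\nu,b_i)$.

Let $G=\{\sup_{s\le\tau}\|w(s)\|\le4\rho\}$. Since $\mathbb E\|w(\tau)\|^2=2\rho^2$, Doob's inequality gives $\Pr_0(G)\ge7/8$. On $G$,

$$\int_0^\tau\|\tilde m_i\|^2ds\le\Big(\frac{16\rho^2}{\nu^2}+\gamma\Big)\tau\le H:=16I(\rho).\tag{12}$$

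**Lemma 4.** Let $w\in G$, and let the event $A$ depend only on $(\tilde O_i)_{i\in J}$. Then

$${\Pr}^w(A)^2\le e^{|J|H}\,\mathsf Q(A),\qquad \mathsf Q(A)^2\le e^{|J|H}\,{\Pr}^w(A).$$

*Proof.* Let $\mathbb E'$ denote expectation under the measure with density $\prod_{i\notin J}L_i$. By Girsanov's theorem, this is a probability measure under which $(\tilde O_i)_{i\in J}$ are independent standard Brownian motions. With $L=\prod_{i\in J}L_i$, we therefore have

$$\mathbb E'1_A=\mathsf Q(A),\qquad \mathbb E'[L1_A]={\Pr}^w(A).$$

For real $a$, the variable $L^a$ is an exponential martingale of mean one multiplied by $\exp\big(\frac{a^2-a}{2}\sum_{i\in J}\int\|\tilde m_i\|^2\big)$. By (12), both $\mathbb E'L^2$ and $\mathbb E'L^{-1}$ are at most $e^{|J|H}$. Apply the Cauchy–Schwarz inequality to the products $L\cdot1_A$ and $L^{-1/2}\cdot L^{1/2}1_A$. ∎

The cost depends on $|J|$ and not on $N$, although all the other agents keep observing and transmitting.

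### B. Analysis of the collision risk

Let $\mathcal K$ be a set of $K=K(\rho)$ agents whose goals lie within distance $\rho$ of a point $g$. Assume that

$$24(\varepsilon+d)\le d\sqrt{K(\rho)}.\tag{13}$$

By (3), this implies $\varepsilon+d\le\rho$. Call the history up to $t_0$ *regular* if

$$\frac1K\sum_{i\in\mathcal K}{\Pr}_0\big(\|r_i(t_1)-g_i\|>\varepsilon\big)\le0.03.$$

**Lemma 5.** Under (13), for a regular history,

$${\Pr}_0(\text{collision at time }t_1)\ge\tfrac78\,\alpha^8e^{-6H},\qquad \alpha=\frac{d^2}{1152\rho^2}.$$

*Proof.* Partition the plane into squares of side $d/2$. For $i\in\mathcal K$ and a square $S$, put

$$\mu_i(S)={\Pr}_0\big(G,\ z_i(t_1)\in S,\ \|r_i(t_1)-g_i\|\le\varepsilon\big).$$

Recall that $z_i(t_1)=r_i(t_1)-\sigma W(t_0)-w(\tau)$. We use three facts.

- The total mass satisfies $\sum_{i,S}\mu_i(S)\ge K(1-0.03-1/8)\ge0.8K$.
- A square with positive mass lies in the disk of radius $5\rho+\varepsilon+d\le6\rho$ around $g-\sigma W(t_0)$. There are at most $144\pi\rho^2/d^2$ such squares.
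- The event defining $\mu_i(S)$ confines $w(\tau)$ to a fixed disk of radius $\varepsilon+d$. The density of $w(\tau)$ is at most $1/(2\pi\rho^2)$. Hence $\mu_i(S)\le(\varepsilon+d)^2/(2\rho^2)\le K\alpha$, by (13).

By the first two facts, some square $S$ satisfies

$$\sum_i\mu_i(S)\ge\frac{0.8Kd^2}{144\pi\rho^2}\ge2K\alpha.$$

By the third, the sum is still at least $K\alpha$ after its largest term is removed. Thus two distinct agents $i,j$ satisfy $\mu_i(S)\ge\alpha$ and $\mu_j(S)\ge\alpha$.

Let $A_i=\{z_i(t_1)\in S\}$, and define $A_j$ likewise. The first inequality of Lemma 4, integrated over $w\in G$, gives $\alpha\le(e^H\mathsf Q(A_i))^{1/2}$. The same holds for $A_j$. These events are independent under $\mathsf Q$, so

$$\mathsf Q(A_i\cap A_j)\ge\alpha^4e^{-2H}.$$

The second inequality of Lemma 4, with $J=\{i,j\}$, now gives ${\Pr}^w(A_i\cap A_j)\ge\alpha^8e^{-6H}$ for $w\in G$. On $A_i\cap A_j$ we have $\|r_i-r_j\|=\|z_i-z_j\|<d$ at time $t_1$. Integrating over $G$ completes the proof. ∎

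**Theorem 2.** Let $2\rho^2\le\sigma^2T$. If a protocol has an accuracy $\varepsilon$ satisfying (13) and risk at most $\delta\le1/2$, then

$$\delta\ \ge\ c\,\frac{\sigma^2T}{\rho^2}\Big(\frac d\rho\Big)^{16}e^{-96I(\rho)}.\tag{14}$$

*Proof.* The interval $[T/2,T]$ contains $\lfloor T/(2\tau)\rfloor\ge T/(4\tau)$ consecutive windows of length $\tau$. For each window, (6) and Markov's inequality show that the history is regular with probability at least $0.9$. It is therefore both regular and free of collisions with probability at least $0.9-\delta\ge0.4$.

Consider the event that there is no collision up to the start of the window, but there is one at its end. By Lemma 5, its probability is at least $0.35\,\alpha^8e^{-6H}$. These events are disjoint for different windows, and summing their probabilities gives (14). ∎

This proof uses neither the input bounds nor the unicycle constraint. It also applies when the initial poses are uncertain and the headings are measured with noise, since the poses and that noise can be revealed as part of the seed.

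### C. The optimal error

Define the *critical radius* $D$ by

$$I(D)=\Lambda,\qquad \Lambda=\log\frac{\sigma^2T}{d^2\delta}.$$

By (1), $D$ is within a factor $\sqrt2$ of

$$\min\Big\{(\sigma^2\nu^2\Lambda)^{1/4},\ \sigma\sqrt{\Lambda/\gamma}\Big\},\tag{15}$$

where the second term is infinite if $\gamma=0$.

**Theorem 3.** There is a number $\Lambda_0$, depending only on $\sigma\nu/d^2$, with the following property. In the model of Section II, suppose that $0<\delta\le1/2$, $\Lambda\ge\max\{\Lambda_0,\log N\}$ and $D^2\le\sigma^2T$. Then, for every $\gamma\ge0$ and every set of goals at least $10d$ apart,

$$c\,d\sqrt{K(D)}-d\ \le\ \varepsilon^*(T,\delta)\ \le\ C\big(d\sqrt{K(D)}+e_0\big).\tag{16}$$

*Proof.* Covering a disk by smaller disks gives $K(14\rho)\le CK(\rho)$ for all $\rho$.

For the lower bound, take $\rho=D/14$. Then $2\rho^2\le\sigma^2T$ and $96I(\rho)\le96\Lambda/196\le\Lambda/2$. If a protocol with risk at most $\delta$ satisfied (13), then (14) would give

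$$e^{\Lambda/2}\le C(\rho/d)^{18}\le C\big(\sigma^2\nu^2\Lambda/d^4\big)^{9/2}.$$

This is false for $\Lambda\ge\Lambda_0$ when $\Lambda_0$ is large enough. Hence $\varepsilon^*\ge d\sqrt{K(D/14)}/24-d$, which gives the left side of (16).

For the upper bound, take $\Lambda_0\ge6$ and $\rho=\max\{8D,e_0\}$. Then $\rho\ge d$, $I(\rho)\ge64\Lambda$ and $N\le e^\Lambda$. Therefore

$$\eta(\rho)\le4\delta\,e^{2\Lambda-64\Lambda/18}\le\delta/500\le0.001,$$

and Theorem 1 applies. If $\rho=8D$, then $K(\rho)\le CK(D)$. If $\rho=e_0$, then $d\sqrt{K(\rho)}\le2e_0$ by (3). ∎

## V. Two Scenarios

**A square formation.** Let the goals form a $\sqrt N\times\sqrt N$ grid of spacing $s\ge10d$. Then $\sqrt{K(D)}\asymp\min\{\sqrt N,\,1+D/s\}$, where $\asymp$ denotes equality up to absolute constant factors. Under the conditions of Theorem 3,

$$\varepsilon^*+e_0\ \asymp\ e_0+\min\Big\{\frac ds\,(\sigma^2\nu^2\Lambda)^{1/4},\ \ \frac ds\,\sigma\sqrt{\frac\Lambda\gamma},\ \ d\sqrt N\Big\}.\tag{17}$$

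This has three consequences.

- For fixed link power and large $\Lambda$, the error grows like $\Lambda^{1/4}$ until it reaches order $d\sqrt N$.
- Communication changes the order of the error only if $\gamma$ is much larger than $(\sigma/\nu)\sqrt\Lambda$. Below this level, silent agents do as well, up to constants, as agents advised by a transmitter that knows the entire state.
- For a prescribed accuracy with $Ce_0\le\varepsilon\le cd\sqrt N$, the least feasible spacing $s\ge10d$ is of order $d+dD/\varepsilon$. For fixed $\varepsilon$ and $\gamma$ it grows like $\Lambda^{1/4}$, whereas disjoint Gaussian tubes around the goals need a spacing that grows like $\Lambda^{1/2}$.

The last comparison is consistent with the tightness results in [6]. Our agents may leave their tubes, but in a large gust they leave them together.

**An unbounded horizon.** Suppose that a protocol is safe for all time with probability $0.997$, as asked in [1], and satisfies the inequality in (6) at all large times. Choose $\rho$ with $K(\rho)=N$ and let $T\to\infty$ in Theorem 2. This gives $\varepsilon>d(\sqrt N/24-1)$, however far apart the goals are and however large $\gamma$ is. Thus, once the exchanged information has the noisy form (4), no protocol combines the two guarantees with a radius independent of $N$. This conclusion does not cover the noise-free reception assumed in [1].

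## VI. Conclusions and Future Work

We gave matching bounds for finite-horizon collision avoidance in a common Brownian wind, for separated goals and links of bounded power. The noise levels, the link and the allowed risk determine one critical radius. The number of goals in a disk of that radius then determines the optimal error.

The constants are large, so the protocol establishes the optimal order and is not a tuned design. The upper bound also relies on exact dead reckoning relative to the air and on a common clock, while the lower bound remains valid for agents that lack this knowledge. It remains open how the optimal error changes with uncertain initial headings or a small private disturbance on each agent, and what it is when $\log N$ greatly exceeds $\Lambda$.

## References

[1] K. Garg, D. Han, and D. Panagou, "Robust semi-cooperative multi-agent coordination in the presence of stochastic disturbances," arXiv:1709.01586, 2017.

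[2] G. Angeris, K. Shah, and M. Schwager, "Fast reciprocal collision avoidance under measurement uncertainty," arXiv:1905.12875, 2019.

[3] H. Zhu, B. Brito, and J. Alonso-Mora, "Decentralized probabilistic multi-robot collision avoidance using buffered uncertainty-aware Voronoi cells," arXiv:2201.04012, 2022.

[4] A. Clark, "Control barrier functions for stochastic systems," *Automatica*, vol. 130, 2021.

[5] J. Zhao, Z. Cai, and X. Yin, "Output-feedback safe control of discrete-time stochastic systems with chance constraints," arXiv:2604.12956, 2026.

[6] Z. Liu, S. Jafarpour, and Y. Chen, "Safety verification of nonlinear stochastic systems via probabilistic tube," arXiv:2503.03328, 2025.

[7] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, 1975.

[8] E. Mossel, R. O'Donnell, O. Regev, J. E. Steif, and B. Sudakov, "Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality," *Israel J. Math.*, vol. 154, 2006.

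[9] J. Y. Halpern and Y. Moses, "Knowledge and common knowledge in a distributed environment," *J. ACM*, vol. 37, 1990.

[10] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[11] B. Efron and C. Morris, "Limiting the risk of Bayes and empirical Bayes estimators, Part I: The Bayes case," *J. Amer. Statist. Assoc.*, vol. 66, 1971.

[12] E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer, and C. Scheffer, "Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch," *SIAM J. Comput.*, vol. 48, 2019.

[13] W. K. Hale, "Frequency assignment: Theory and applications," *Proc. IEEE*, vol. 68, 1980.

[14] I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, 1991.
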